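# When Do Discrete Coding Theorems Lift to General Alphabets?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding theorems are commonly carried over to general alphabets by restricting the inputs to finite sets, quantizing the outputs, and taking a limit. We determine for which memoryless networks with independent unicast messages this limit is always the capacity region. On arbitrary measurable alphabets, it is so if and only if at most one node both transmits and receives. On standard Borel alphabets there is exactly one further case: two such nodes and a single message from one to the other. Discretization can cost almost half the sum rate of a two-way channel. For every $\varepsilon>0$, there is a three-relay network of infinite capacity whose finite versions all have capacity at most $\varepsilon$. For a single message, $\varepsilon$ cannot be replaced by zero. These examples are necessarily discontinuous, as nothing is lost for weakly continuous channels on separable metric alphabets.

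## I. Introduction

Most coding theorems are first proved for finite alphabets. To reach a continuous channel, one restricts its input to a finite set, quantizes its output, applies the discrete theorem, and passes to a limit. For a point-to-point channel this loses nothing [2, Ch. 7], and the procedure is routine for multiuser channels [3]. Pichler and Koliander [1] derived the coding theorem behind the *Information Bottleneck* (IB) method on arbitrary measurable spaces from its discrete case. They suggested that other discrete coding theorems could be lifted in a similar way.

One can ask whether lifting is possible without knowing a formula for capacity. Let $\mathcal C$ be the capacity region of a memoryless network, and let $\mathcal C_{\rm fin}$ be the closure of the union of the capacity regions of its finite versions. We say that the network *lifts* if
$$\mathcal C=\mathcal C_{\rm fin}.$$
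If it does not, then some achievable rates are out of reach at every resolution, and a converse valid for all finite versions can be false for the network itself.

The earlier results known to us are affirmative and concern particular models or bounds. Quantization has been used to extend information-spectrum results [4] and structured inner bounds [5]. Jalali and Effros [6] approximate a Gaussian link in a wireline network by finite links, one time step after another. Anand and Kumar [7] give a digital interface for Gaussian relay and interference networks that loses a bounded number of bits. In decentralized control, quantized policies are nearly optimal under continuity assumptions [8]. Analog and digital linear network codes are compared in [9], in a different model where the messages themselves may be analog.

In this paper we decide, for every pattern of transmitters, receivers, and independent unicast messages, whether all channels lift. The answer depends on the number of nodes that both transmit and receive. With at most one such node, lifting needs no regularity assumption. This covers multiple-access, broadcast, interference, and relay channels without feedback. With two or more it fails, apart from one case on standard alphabets. We also show how large the loss can be. We are not aware of an earlier example of a memoryless network whose capacity exceeds the limit of its finite versions.

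The positive results iterate two devices from [1]: quantization according to a conditional distribution, and approximation by rectangles. The counterexamples use constraints that only finite sets obey, coming from forests and from point–line incidences.

## II. Main Results

**Definition 1.** A *layout* consists of a finite set of nodes, subsets of *transmitters* and *receivers*, and a nonempty set $\mathcal D$ of pairs $(s,d)$, where $s$ is a transmitter and $d\ne s$ is a receiver. A node that is both a transmitter and a receiver is a *transceiver*.

A *channel* with this layout is a Markov kernel $W$ from $\prod_i\mathcal X_i$ to $\prod_i\mathcal Y_i$. The alphabets are nonempty measurable spaces. The space $\mathcal X_i$ is a single point unless $i$ is a transmitter, and $\mathcal Y_i$ is a single point unless $i$ is a receiver.

**Definition 2.** A *code* of length $n$ has independent messages $M_j$, $j\in\mathcal D$, uniform on finite sets $\mathcal M_j$. The *view* $V_i^t$ of node $i$ consists of the messages originating at $i$ and its outputs $Y_i^t=(Y_{i1},\dots,Y_{it})$. At time $t$, node $i$ sends $X_{it}=f_{it}(V_i^{t-1})$, and the output vector $Y_t$ is drawn from $W(\cdot|X_t)$. For $j=(s,d)$, the estimate $\hat M_j$ is a function of $V_d:=V_d^n$.

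A vector $R\in[0,\infty)^{\mathcal D}$ is *achievable* if, for every $\delta>0$, some code has average error probability at most $\delta$ and $\frac1n\log|\mathcal M_j|\ge R_j-\delta$ for all $j$. The achievable vectors form the closed set $\mathcal C$.

**Definition 3.** A *finite version* of $W$ is obtained by restricting every $\mathcal X_i$ to a finite subset and applying a quantizer with finite range to every $\mathcal Y_i$. The closure of the union of the capacity regions of all finite versions is $\mathcal C_{\rm fin}$. The channel *lifts* if $\mathcal C=\mathcal C_{\rm fin}$. For a single message we write $C=\sup\mathcal C$ and $C_{\rm fin}=\sup\mathcal C_{\rm fin}$.

Our main result is the following classification.

**Theorem 4.** *Fix a layout.*

1. *All channels with this layout lift if and only if there is at most one transceiver.*
2. *All channels with this layout and standard Borel alphabets lift if and only if there is at most one transceiver, or there are exactly two and the only message goes from one of them to the other.*

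For every layout, each of the following assumptions on the channel suffices.

**Theorem 5.** *A channel lifts if one of the following holds.*

1. *All transceivers observe one and the same output.*
2. *The alphabets are separable metric spaces with their Borel $\sigma$-algebras, and $x\mapsto W(\cdot|x)$ is weakly continuous.*
3. *There are probability measures $\nu_i$ such that, for every input, the joint law of the transceivers' outputs is absolutely continuous with respect to $\prod_i\nu_i$.*

The last theorem describes the possible loss.

**Theorem 6.**

1. *Every two-way channel on standard Borel alphabets satisfies $\mathcal C\subseteq2\,\mathcal C_{\rm fin}$. The factor $2$ cannot be lowered.*
2. *For all $K,\varepsilon>0$, there is a single-message network with three nodes, two transceivers, and standard Borel alphabets such that $C\ge K$ and $C_{\rm fin}\le\varepsilon$.*
3. *For every $\varepsilon>0$, there is a single-message network with three relays and Euclidean alphabets such that $C=\infty$ and $C_{\rm fin}\le\varepsilon$.*
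4. *For every single-message network on arbitrary alphabets, $C>0$ implies $C_{\rm fin}>0$.*

## III. Preliminaries

All encoders, decoders, and quantizers are measurable. Logarithms are natural, $h$ is the binary entropy function, and $\mathsf e$ is an erasure symbol. Information measures are defined as in [1]. In every mutual information below, at least one argument has finite range.

A function is *simple* if it takes finitely many values, each on a measurable set. A code is *simple* if all its encoders are. Every code for a finite version is a simple code for $W$, so $\mathcal C_{\rm fin}\subseteq\mathcal C$. The following description of $\mathcal C$ is standard.

**Lemma 7.** *For every channel, $\mathcal C$ is the closure of the set of $R\ge0$ for which some code satisfies $nR_j\le I(M_j;\hat M_j)$ for all $j$.*

*Proof.* If the error probability is at most $\delta\le\frac12$, Fano's inequality gives
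$$I(M_j;\hat M_j)\ge(1-\delta)\log|\mathcal M_j|-h(\delta).\tag{1}$$
This proves one inclusion. For the other, use a given code repeatedly, and feed it with independent random codebooks whose letters are i.i.d. uniform on $\mathcal M_j$. Averaged over the codebooks, the successive pairs $(M_j,\hat M_j)$ are i.i.d. and independent of the unsent codewords. Joint typicality decoding thus achieves every rate below $\frac1nI(M_j;\hat M_j)$, simultaneously for all $j$. ∎

In particular, if every simple code satisfies $\sum_{j=(s,d)}I(M_j;V_d)\le nB$, then $\sum_jR_j\le B$ on $\mathcal C_{\rm fin}$.

Let $\mathbb F$ be the free group on a finite nonempty set $\Gamma$. It acts on $\{\pm1\}^{\mathbb F}$ by $(g\omega)(g')=\omega(g^{-1}g')$ and preserves the uniform product measure $\mu$. Let $\Omega$ be the set of points fixed by no $g\ne1$. Since every $g\ne1$ has infinite order, $\Omega$ is an invariant Borel set of measure one. The action on $\Omega$ is free.

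**Lemma 8.** *Let $\mathbb F$ act freely on a set. Take two copies of this set and, for all $g\in\Gamma$ and all $v$, join $gv$ in the first copy to $v$ in the second. The resulting graph is a forest, and each edge determines its generator $g$.*

*Proof.* The second claim follows from freeness. Consecutive edges of a cycle have different generators. A cycle therefore yields a nonempty reduced word $g_{2k}^{-1}g_{2k-1}\cdots g_2^{-1}g_1$ that fixes a point, which is impossible. ∎

To *root* a finite or countable forest, we choose one vertex in each component. Every edge then joins a vertex $u$ to its parent $p(u)$.

**Lemma 9** (Szemerédi–Trotter [10]). *At most $N$ points and at most $N$ lines in $\mathbb R^2$ have $O(N^{4/3})$ incidences.*

## IV. Proof of $\mathcal C=\mathcal C_{\rm fin}$ in the Positive Cases

Fix a code and write $M$ for the vector of its messages. For all $i$ and $t$, fix an algebra $\mathcal A_{it}$ that generates the $\sigma$-algebra of $\mathcal Y_i$. Unless stated otherwise, it is the whole $\sigma$-algebra. A *$t$-rectangle* is a set $\prod_iE_i$ with $E_i\in\mathcal A_{it}$.

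We call the code *approximable* if, for every $t$ and every finite family of $t$-rectangles $E$, there are simple functions $f_{it}^{(k)}$ such that the inputs $X_{it}^{(k)}=f_{it}^{(k)}(V_i^{t-1})$ satisfy
$$W(E|X_t^{(k)})\to W(E|X_t)\quad\text{in probability as }k\to\infty\tag{2}$$
for all $E$ in the family. Here the views are those of the given code. Simple codes are trivially approximable.

**Proposition 10.** *For an approximable code and any $\delta>0$, some finite version has a code with the same length and message sets whose error probability is larger by at most $\delta$.*

*Remark 1.* Changing an early encoder can make the law of the later observations singular with respect to the original law. The later encoders may then be useless. We therefore work backwards in time, so that they depend on only finitely many events when the change is made. For a related stepwise replacement on Gaussian links, see [6].

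*Proof of Proposition 10.* Call a function of $(M,Y^t)$ *elementary* if it depends on each $Y_{i\tau}$ only through membership in finitely many sets of $\mathcal A_{i\tau}$. Finite unions of rectangles form an algebra that generates the product $\sigma$-algebra. Hence a simple function of a view agrees, outside a set of arbitrarily small probability, with an elementary function of that view. All expectations below refer to the given code.

Put $\delta'=\delta/(n+1)$. Replace the decoders by elementary ones, increasing the error probability by at most $\delta'$. The error indicator $e_n(M,Y^n)$ is now elementary.

Suppose an elementary function $e_t$ with values in $[0,1]$ has been constructed. For some finite partition into $t$-rectangles, we can write
$$e_t=\sum_Ec_E(M,Y^{t-1})\,\mathbf 1_E(Y_t)$$
with elementary $c_E$ taking values in $[0,1]$. Thus $\mathbb E[e_t]=\sum_E\mathbb E[c_EW(E|X_t)]$. Use (2) to replace the encoders at time $t$ by simple ones, and then replace these by elementary ones. This gives inputs $X_t'$ such that the elementary function
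$$e_{t-1}:=\sum_Ec_E(M,Y^{t-1})\,W(E|X_t')$$
satisfies $\mathbb E[e_{t-1}]\le\mathbb E[e_t]+\delta'$.

After $n$ steps, all encoders and decoders are elementary. By construction, $e_t$ is the conditional error probability of the new code given $(M,Y^t)$. Its error probability is therefore $\mathbb E[e_0]$, which exceeds the original one by at most $\delta$. The new code uses finitely many inputs and finitely many output sets, so it is a code for a finite version. ∎

*Proof of Theorem 5.* It suffices to show that every code is approximable. Indeed, for $R\in\mathcal C$ and small $\delta$, Proposition 10, (1), and Lemma 7 then put the vector with entries
$$\max\{0,(1-2\delta)(R_j-\delta)-h(2\delta)\}$$
in $\mathcal C_{\rm fin}$, and we let $\delta\to0$.

For parts 1 and 3, fix $t$ and a finite family of $t$-rectangles. The input $X_t=f_t(M,H)$ depends only on the messages and on the past outputs $H$ of the transceivers. Define
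$$\Psi(y)=\big(W(E|f_t(m,y))\big)_{m,E},$$
a measurable map into a finite-dimensional cube.

*Part 1.* Here $H$ is a single history known to all transceivers. Partition the cube into finitely many Borel sets of diameter at most $1/k$, and choose one history in each nonempty preimage under $\Psi$. Let $r(y)$ be the chosen history in the preimage containing $y$. Every transceiver can compute $r(H)$, and the simple inputs $f_t(M,r(H))$ satisfy (2).

*Part 2.* Let $\mathcal A_{it}$ consist of the Borel sets whose boundary has probability zero under the law of $Y_{it}$. This algebra contains all but countably many of the balls around any point, so it generates the Borel sets. Every $t$-rectangle $E$ satisfies $W(\partial E|X_t)=0$ almost surely. By the portmanteau theorem, $W(E|\cdot)$ is almost surely continuous at $X_t$. We obtain (2) by letting $X_{it}^{(k)}$ be the point nearest to $X_{it}$ among the first $k$ points of a dense sequence.

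*Part 3.* By Fubini's theorem and induction on $t$, the law of $H=(H_i)$ is absolutely continuous with respect to $\nu=\prod_i\nu_i^{t-1}$. Choose finite partitions of the individual history spaces and a function $\Psi_0$, constant on products of cells, with $\|\Psi-\Psi_0\|_{L^1(\nu)}\le1/k$.

Independently in each cell, draw a representative from $\nu_i^{t-1}$ conditioned on that cell. In a null cell, take any point. Let $r_i$ map each history to its representative, and put $r=(r_i)$. If $y\sim\nu$ is independent of these draws, then $r(y)\sim\nu$ and $\Psi_0(r(y))=\Psi_0(y)$. Hence some choice of representatives satisfies
$$\|\Psi\circ r-\Psi\|_{L^1(\nu)}\le2/k.$$
By absolute continuity, convergence in $\nu$-measure implies convergence in probability under the law of $H$. Thus the inputs $f_t(M,r(H))$ satisfy (2). ∎

*Remark 2.* Theorem 5 also holds under constraints $\sum_tc_i(X_{it})\le nP_i$, where $P_i>0$ and the measurable cost $c_i\ge0$ vanishes at some letter. In part 2, the costs must be continuous. Power-constrained Gaussian networks with singular noise covariances are therefore included.

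To see this, add a node that only receives the costs. Round them up to a finite grid of mesh at most $\delta$ that covers all $[0,nP_i]$ and avoids the atoms of their laws, and round larger values to $\infty$. Include in $e_n$ the event that some rounded total exceeds $n(P_i+\delta)$. This event is elementary and has probability zero under the given code, so it has small probability under the new code. Let a node switch to its free letter when it is about to exceed $n(P_i+\delta)$. After the outer coding in Lemma 7, a fraction $O(\delta)$ of idle slots restores the original constraints.

We finish with the additional case in Theorem 4.

**Lemma 11.** *If the alphabets are standard Borel, $s$ and $d$ are the only transceivers, and $\mathcal D=\{(s,d)\}$, then the channel lifts.*

*Proof.* For a vector $z$ of inputs of all nodes except $s$, let $W_z$ be the resulting channel from $s$ to $d$. Let $C^*$ be the supremum of the Shannon capacities of all finite versions of all $W_z$. Then $C^*\le C_{\rm fin}$.

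Take any code, a time $t$, and a finite quantizer $Q$ of $\mathcal Y_d$. The vector $z$ used at time $t$ is a function of $Y_d^{t-1}$. Since $\mathcal X_s$ is standard, $(M,X_{st})$ has a regular conditional distribution given $Y_d^{t-1}$. Conditionally on $Y_d^{t-1}$, the variable $Q(Y_{dt})$ thus arises by passing $X_{st}$ through one fixed channel $W_z$ and then through $Q$.

Quantize $X_{st}$ according to the distribution it induces on the range of $Q$, and replace it by a representative of its cell. This changes the conditional law of the finite pair $(M,Q(Y_{dt}))$ arbitrarily little. By continuity and data processing, the mutual information of this pair is at most $C^*$. Averaging, taking the supremum over $Q$, and summing over $t$ gives $I(M;V_d)\le nC^*$. Lemma 7 yields $C\le C^*$. ∎

## V. Proof of $\mathcal C\ne\mathcal C_{\rm fin}$ in the Remaining Cases

We start with Shannon's two-way channel [11]. Its two nodes are transceivers, and node $i$ sends the message $M_i$ to the other node.

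**Proposition 12.** *For every integer $q\ge2$, there is a two-way channel on standard Borel alphabets with $(\log q,\log q)\in\mathcal C$ for which every simple code satisfies*
$$I(M_1;V_2)+I(M_2;V_1)\le n\log(9q).\tag{3}$$

*Remark 3.* In a finite rooted forest, every edge is identified by one of its two ends. In the forest on $\Omega$, there is a random edge whose generator is independent of each end. The channel below turns this consequence of the nonamenability of $\mathbb F$ into rate.

*Proof of Proposition 12.* Take $\Gamma=\{g_{ab}:a,b\in\mathbb Z_q\}$. Node $i$ sends $(A_i',A_i,U_i)\in\mathbb Z_q\times\mathbb Z_q\times\Omega$. The channel draws $T_2\sim\mu$ and sets $T_1=g_{A_1'A_2'}T_2$. Node $i$ receives $(T_i,Z_i)$, where
$$(Z_1,Z_2)=\begin{cases}(A_2,A_1)&\text{if }U_1=g_{A_1A_2}U_2,\\(\mathsf e,\mathsf e)&\text{otherwise.}\end{cases}$$
Let node $i$ send a fresh message symbol as $A_{it}'$, and let it set $(A_{i,t+1},U_{i,t+1})=(A_{it}',T_{it})$. From time $2$ on, the test always succeeds. This exchanges $n-1$ symbols in each direction without error.

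Now take a simple code, and root the finite forest spanned by the values of $U_1$ and $U_2$ (Lemma 8). At a given time, put $O=0$ if the test fails. Put $O=i$ if it succeeds and $U_i$ is the parent of the other input. If $O=2$, then $U_1$ determines the edge, hence its generator, hence $Z_1$. Therefore
$$H(Z_1|U_1)\le\log3+\mathbb P(O=1)\log q.$$
Adding the symmetric bound gives
$$H(Z_1|U_1)+H(Z_2|U_2)\le\log(9q).\tag{4}$$

Whatever the inputs are, $T_{it}$ has law $\mu$. It is therefore independent of the collection formed by the messages, all past outputs, and $Z_{it}$. Since $U_{2t}$ is a function of $V_2^{t-1}$, we obtain
$$I(M_1;V_2)=\sum_tI(M_1;Z_{2t}|V_2^{t-1})\le\sum_tH(Z_{2t}|U_{2t}).\tag{5}$$
The same holds with the nodes exchanged, and (4) gives (3). ∎

*Proof of Theorem 6, part 1.* Let $(R_1,R_2)\in\mathcal C$. Fixing one message at its best value shows that the other rate is achievable alone. By Lemma 11, both $(R_1,0)$ and $(0,R_2)$ lie in $\mathcal C_{\rm fin}$. Any two finite versions have a common refinement, so time sharing gives $\frac12(R_1,R_2)\in\mathcal C_{\rm fin}$. The factor is optimal by Proposition 12, since $2\log q/\log(9q)\to2$. ∎

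The same channel causes a loss for a single message if the source receives feedback.

**Corollary 13.** *There is a channel on standard Borel alphabets, with transceivers $s,r$, a further receiver $d$, and $\mathcal D=\{(s,d)\}$, that does not lift.*

*Proof.* Connect $s$ and $r$ by the channel of Proposition 12, and add two parallel components.

- Node $s$ sends $S\in\mathbb Z_q$. The channel draws an independent uniform key $K\in\mathbb Z_q$, gives $K$ to $r$, and gives $S+K$ to $d$.
- Both $s$ and $r$ send an element of $\mathbb Z_q^2$. Node $d$ receives $E$, which is the common value if they agree and $\mathsf e$ otherwise.

To transmit two symbols $(A,S)$, the source first sends $S$. Then $s$ and $r$ exchange $A$ and $K$, and finally both send $(A,K)$ to $d$. Pipelining gives $C\ge2\log q$.

For a simple code, let the bit $J_t$ indicate agreement at time $t$. Then $E^n$ is a function of $(V_r,J^n)$ and also of $(V_s,J^n)$. Moreover, $M$ and $S^n$ are functions of $V_s$. Hence
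$$\begin{aligned}I(M;E^n)&\le I(M;V_r)+n\log2,\\
I(M;(S+K)^n|E^n)&\le n\log q-H(K^n|V_s,J^n)\le I(K^n;V_s)+n\log2.\end{aligned}$$
We can regard $K^n$ as a message of $r$ and apply (3). This gives $C_{\rm fin}\le\log(36q)$, which is less than $2\log q$ for $q>36$. ∎

If the source receives nothing, we use an IB problem with side information. Fix integers $q,\Lambda\ge2$, put $D=4\Lambda^4$, and take $\Gamma=\{g_{a,k}:a\in\mathbb Z_q,\ 1\le k\le D\}$. Let $T_2\sim\mu$, let $(L,\kappa)$ be an independent uniform pair of indices, and set
$$T_1=g_{L,\kappa}T_2.\tag{6}$$
The pair $(T_1,T_2)$ determines $L$. The next lemma, proved in the Appendix, shows that for large $\Lambda$ a rate-limited description of $T_1$ reveals almost nothing about $L$.

**Lemma 14.** *For $n$ i.i.d. copies of (6) and any function $F$ of $T_1^n$ with at most $e^{nR}$ values,*
$$\frac1nI(L^n;F|T_2^n)\le\frac{q(2R+12)}{\log\Lambda}.$$

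Consider the following network. The source sends $S\in\mathbb Z_q$, and at each use the channel draws a fresh triple $(T_1,T_2,L)$. Helper $i\in\{1,2\}$ receives $T_i$ and sends $U_i\in\Omega$. The destination receives $S+L$ and
$$Z=\begin{cases}a&\text{if }U_1=g_{a,k}U_2\text{ for some }k,\\\mathsf e&\text{if }U_1\text{ and }U_2\text{ are not adjacent.}\end{cases}$$
Helper 2 may be a separate node or the destination itself.

**Proposition 15.** *In both variants, $C\ge\log q$. For fixed $q$, we have $C_{\rm fin}\to0$ as $\Lambda\to\infty$.*

*Remark 4.* Letting a relay describe additive noise follows Aleksic, Razaghi, and Yu [12]. The converse uses the fact that adjacency in a finite forest can be tested with a few hash values. Hambardzumyan, Hatami, and Hatami [13] used this fact to construct matrices of large randomized communication complexity whose small submatrices all have bounded complexity.

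*Proof of Proposition 15.* If the helpers forward their last observations, then $Z_{t+1}=L_t$, and the destination recovers $S_t$. Thus $C\ge\log q$.

Take a simple code and root the finite forest spanned by the helpers' inputs. Let $\ell(u)$ be the first index of the generator on the edge from $u$ to $p(u)$. For a root, let $p(u)$ be an extra vertex and put $\ell(u)=0$. Fix an integer $b\ge4$. Let $\eta_1,\dots,\eta_n$ be uniformly random maps from the vertices to $\{1,\dots,b\}$, independent of each other and of everything else. Define
$$F_t=\big(\eta_t(U_{1t}),\ \eta_t(p(U_{1t})),\ \ell(U_{1t})\big).$$
From $F_t$, $\eta_t$, and $U_{2t}$, form a prediction of $Z_t$ as follows.

- If $\eta_t(p(U_{1t}))=\eta_t(U_{2t})$, predict $\ell(U_{1t})$.
- Otherwise, if $\eta_t(U_{1t})=\eta_t(p(U_{2t}))$, predict $\ell(U_{2t})$.
- Otherwise, predict $\mathsf e$.

The prediction can be wrong only if one of the two comparisons is a collision of distinct vertices. This has probability at most $2/b$. Let $E_t=Z_t$ if the prediction is wrong, and let $E_t$ be a blank otherwise. Then
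$$H(E_t)\le\gamma_b:=h(2/b)+\tfrac2b\log(q+1).$$

In both variants, $U_{2t}$ is a function of $T_2^{t-1}$, $(S+L)^{t-1}$, and $Z^{t-1}$. By induction on $t$, the view $V_d$ is a function of $(T_2^n,F^n,\eta^n,(S+L)^n,E^n)$. The message determines $S^n$ and is independent of $(T_1^n,T_2^n,L^n,\eta^n)$. Consequently,
$$\begin{aligned}I(M;V_d)&\le I\big(M;(S+L)^n\big|T_2^n,F^n,\eta^n\big)+n\gamma_b\\
&\le n\log q-H(L^n|T_2^n,F^n,\eta^n)+n\gamma_b\\
&=I(L^n;F^n|T_2^n,\eta^n)+n\gamma_b.\end{aligned}$$
For fixed $\eta^n$, the variable $F^n$ is a function of $T_1^n$ with at most $(b^2q)^n$ values. Lemma 14 gives
$$C_{\rm fin}\le\frac{q\,(2\log(b^2q)+12)}{\log\Lambda}+\gamma_b.$$
Let $\Lambda\to\infty$ and then $b\to\infty$. ∎

The variant in which helper 2 is the destination proves part 2 of Theorem 6. Next we show that Lemma 11 needs standard alphabets.

**Lemma 16.** *There is a channel on arbitrary alphabets, with two nodes and a single message, that does not lift.*

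*Proof.* Partition $[0,1]$ into three sets $A_1,A_2,A_3$ of outer Lebesgue measure one, for instance by Bernstein's construction. Let $\Omega^*$ be $[0,1]$ with the $\sigma$-algebra of all sets $\bigcup_j(B_j\cap A_j)$, where the $B_j$ are Borel. Assigning to such a set the Lebesgue measure of $B_a$ defines a probability measure $\lambda_a$. It is well defined because a Borel set disjoint from $A_a$ is null.

Node 1 sends $(a,U_1)\in\{1,2,3\}\times\Omega^*$, and node 2 sends $U_2\in[0,1]$. The channel draws $T\sim\lambda_a$. Node 1 receives $T$ as a point of $\Omega^*$, and node 2 receives it as a point of the Borel space $[0,1]$. Node 2 also receives $Z=j$ if $U_1=U_2\in A_j$, and $Z=\mathsf e$ if $U_1\ne U_2$.

If both nodes return $T$, node 2 learns $a$. Thus $C\ge\log3$. The copy of $T$ at node 2 is uniform for every input, so (5) holds for simple codes. Given $U_2$, the output $Z$ has at most two possible values. Hence $C_{\rm fin}\le\log2$. ∎

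We can now complete the classification.

*Proof of Theorem 4.* Sufficiency follows from part 1 of Theorem 5 and from Lemma 11.

A counterexample extends to any larger layout by giving all unused inputs and outputs one-point alphabets. Additional messages do not help, since they can be fixed at the values that minimize the error probability.

Suppose there are at least two transceivers. Assume first that some $(s,d)\in\mathcal D$ and some transceiver $r$ satisfy $r\notin\{s,d\}$. Choose another transceiver $r'$. If $r'=s$, use Corollary 13. Otherwise use Proposition 15 with helpers $r$ and $r'$.

In the remaining case there are exactly two transceivers, and every message goes between them. If both directions occur, use Proposition 12 with $q>9$. All counterexamples used so far have standard alphabets. If only one direction occurs, we are in the exceptional case of part 2, and Lemma 16 completes part 1. ∎

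## VI. Proof of the Extreme Gap

With three relays, we replace the forest by the surface
$$\Sigma=\{(u_1,u_2,u_3)\in(0,\infty)^3:u_3=u_1^2+u_1u_2\}.$$
On $\Sigma$, any two coordinates determine the third.

**Lemma 17.** *There is an absolute constant $K_0$ with the following property. Let $U_1,U_2,U_3$ be pairwise independent and positive, with finite ranges. Put $Z=U_1$ if $(U_1,U_2,U_3)\in\Sigma$, and $Z=0$ otherwise. Then $H(Z)\le K_0$.*

*Proof.* We first show that a product of three sets of size at most $N$ contains $O(N^{11/6})$ points of $\Sigma$. This is an instance of the Elekes–Rónyai bound of Raz, Sharir, and Solymosi [14], and we include the short argument.

By the Cauchy–Schwarz inequality, the square of the number of points is at most $N$ times the number of solutions of
$$x^2+xy=x'^2+x'y',$$
with $x,x'$ in the first set and $y,y'$ in the second. There are at most $N^2$ solutions with $x=x'$. For $x\ne x'$, the point $(y,y')$ lies on the line with slope $\sigma=x/x'$ and intercept $x'(\sigma^2-1)$. This line determines $(x,x')$. Lemma 9 bounds the number of these solutions by $O(N^{8/3})$, which proves the claim.

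Let $p_i$ be the law of $U_i$. Give a letter $u$ of $U_i$ the level $k\ge0$ if $2^{-k-1}<p_i(u)\le2^{-k}$. At most $2^{k+1}$ letters have level $k$. Fix a level for each coordinate, and order these levels as $a\ge b\ge c$. By pairwise independence, each triple with these levels has probability at most $2^{-a-b}$.

The number of such triples on $\Sigma$ is $O(2^{11a/6})$. It is also at most $4^{b+1}$, since two coordinates determine the third. Taking the geometric mean bounds it by $O(2^{11a/12+b})$. These triples therefore have total probability $O(2^{-a/12})$.

At most $3(a+1)^2$ choices of levels have maximum $a$. Bounding $H(Z)$ by its cross-entropy with $\frac12\delta_0+\frac12p_1$, we get
$$H(Z)\le\log2+\mathbb E\Big[\mathbf 1_{\{Z\ne0\}}\log\frac1{p_1(U_1)}\Big]\le\log2+\sum_{a\ge0}O\big((a+1)^32^{-a/12}\big).$$
The right side is an absolute constant. ∎

*Proof of Theorem 6, part 3.* Let $\lambda_1,\lambda_2,\lambda_3$ be uniform on $[1,2]$, $[1,2]$, and $[2,8]$. We construct a law $P$ whose pair marginals are $\lambda_i\times\lambda_j$ and for which $P(\Sigma)>0$.

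Let $P_0$ be the image of $\lambda_1\times\lambda_2$ under $(x,y)\mapsto(x,y,x^2+xy)$. Both partial derivatives of $x^2+xy$ are at least one on $[1,2]^2$. The marginals of $P_0$ therefore have bounded densities $f_i$ and $f_{ij}$ with respect to $\lambda_i$ and $\lambda_i\times\lambda_j$. Put
$$f=f_{12}+f_{13}+f_{23}-f_1-f_2-f_3+1.$$
Integrating out any one variable leaves the density $f_{ij}$ of the other two. For small $\alpha>0$, the measure
$$P=\alpha P_0+(1-\alpha f)\,(\lambda_1\times\lambda_2\times\lambda_3)$$
is thus a probability measure with the required pair marginals, and $P(\Sigma)=\alpha$.

At each use, the channel draws $(T_1,T_2,T_3)\sim P$ and an independent bit $\Theta$ with mean $\theta>0$. Relay $i$ receives $T_i$ and sends $U_i$ from the same interval. The source sends $S\in[0,1)$. The destination receives $(S+T_1)\bmod1$, the bit $\Theta$, and
$$Z=\Theta\,U_1\,\mathbf 1_\Sigma(U_1,U_2,U_3).$$

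Let the relays forward their last observations, and let the source repeat one number $S$ that encodes the whole message. Each of the times $2,\dots,n$ independently reveals $S$ with probability $\theta\alpha$. The error probability is at most $(1-\theta\alpha)^{n-1}$, however large the message set is. Hence $C=\infty$.

In a simple code, $U_{it}$ is a simple function of $T_i^{t-1}$. The three relay inputs at time $t$ are therefore pairwise independent, and they are jointly independent of $\Theta_t$. Since $T_1$ is uniform, the message is independent of the pair formed by $((S+T_1)\bmod1)^n$ and $\Theta^n$. Lemma 17 gives
$$I(M;V_d)\le\sum_tH(Z_t|\Theta_t)\le n\theta K_0.$$
Choose $\theta\le\varepsilon/K_0$. ∎

It remains to show that a positive capacity cannot disappear completely.

*Proof of Theorem 6, part 4.* By Lemma 7, some code makes $V_d$ depend on $M$. Fix its message set $\mathcal M$. Call a set $B$ of nodes *blind* if $V_B^t=(V_i^t)_{i\in B}$ is independent of $M$ for every $t\ge0$ and all simple encoders with this message set. We will show that the same independence then holds for arbitrary encoders.

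Fix a reference input $o$. For an input $x$ and a set $A$ of nodes, let $x^A$ agree with $x$ on $A$ and with $o$ elsewhere. Let $B$ be blind, let $W_B$ be the marginal channel to $B$, and let $E$ be a measurable set of its outputs. Define
$$w_A(x)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,W_B(E|x^{A'}).$$
This function is bounded, measurable, and depends only on the inputs in $A$. Möbius inversion gives
$$W_B(E|x^A)=\sum_{A'\subseteq A}w_{A'}(x).\tag{7}$$

We claim that $A\cup B$ is blind whenever $w_A(x)\ne0$ for some $x$. Take simple encoders up to time $t$, and for each $i\in A\cup B$ take an event $G_i$ determined by $V_i^t$. For $A'\subseteq A$, extend the encoders by one step. Node $i\in A'$ sends $x_i$ if $G_i$ occurs, and in every other case node $i$ sends $o_i$. By (7),
$$\mathbb P\Big(\bigcap_{i\in B}G_i,\ Y_{B,t+1}\in E\ \Big|\ M=m\Big)=\sum_{A''\subseteq A'}w_{A''}(x)\,\mathbb P\Big(\bigcap_{i\in A''\cup B}G_i\ \Big|\ M=m\Big).$$
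Since $B$ is blind, the left side does not depend on $m$, for any $A'\subseteq A$. By Möbius inversion, neither does the term with $A''=A$. Dividing by $w_A(x)$ proves the claim, because rectangles determine the law of $V_{A\cup B}^t$.

Now take arbitrary encoders. We prove by induction on $t$ that $V_B^t$ is independent of $M$ for all blind $B$. For $t=0$, the views do not involve the encoders. For an event $G$ determined by $V_B^t$, equation (7) gives
$$\mathbb P(G,\ Y_{B,t+1}\in E\mid M=m)=\sum_A\mathbb E\big[\mathbf 1_G\,w_A(X_{t+1})\ \big|\ M=m\big].$$
If $w_A$ is not identically zero, the integrand is a function of $V_{A\cup B}^t$, and $A\cup B$ is blind. No term depends on $m$, which completes the induction.

It follows that $\{d\}$ is not blind. Hence there are simple encoders, an event $G$ determined by $V_d$, and messages $m,m'$ with $\mathbb P(G|m)>\mathbb P(G|m')$. Decoding $m$ on $G$ and $m'$ otherwise succeeds with probability greater than $1/|\mathcal M|$. By Proposition 10, some code for a finite version does so too. That code has $I(M;\hat M)>0$, and Lemma 7 gives $C_{\rm fin}>0$. ∎

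## Appendix

### A. A Spectral Bound

In the setting of (6), define
$$P_a\varphi(v)=\frac1D\sum_{k=1}^D\varphi(g_{a,k}v),\qquad\bar P=\frac1q\sum_aP_a.$$
These operators preserve integrals and are contractions on $L^1(\mu)$. We need the following form of Kesten's bound [15]:
$$\Big\|P_a\varphi-\int\varphi\,d\mu\Big\|_2\le\rho\,\|\varphi\|_2,\qquad\rho=\frac2{\sqrt D}=\Lambda^{-2}.\tag{8}$$
By averaging, it then also holds for $\bar P$.

The functions $\chi_S(\omega)=\prod_{g\in S}\omega(g)$, for nonempty finite $S\subset\mathbb F$, form an orthonormal basis of the functions with mean zero. They satisfy $\chi_S(g\omega)=\chi_{g^{-1}S}(\omega)$. Since $\mathbb F$ is torsion-free, it acts freely on these sets $S$. For $\varphi=\sum\alpha_S\chi_S$ and $\psi=\sum\beta_S\chi_S$,
$$D\,\langle P_a\varphi,\psi\rangle=\sum_{S,k}\alpha_{g_{a,k}S}\,\beta_S.$$
By Lemma 8, this is a sum over the edges of a countable $D$-regular forest, which we root. The edges whose child lies in the first copy contribute at most
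$$\sum_u|\alpha_u|\,|\beta_{p(u)}|\le\sqrt D\,\|\varphi\|_2\|\psi\|_2,$$
because no vertex has more than $D$ children. The other edges obey the same bound. This proves (8).

### B. Proof of Lemma 14

We first prove a single-letter bound. Let $U$ have finite range and satisfy the Markov chain $U-T_1-(T_2,L)$. Put $J=I(T_1;U|T_2)$. We claim that
$$I(L;U|T_2)\le\frac{q(2J+12)}{\log\Lambda}.\tag{9}$$

Let $\varphi_u(x)=\mathbb P(U=u|T_1=x)$ and $m_u=\int\varphi_u\,d\mu$, discarding values with $m_u=0$. The posterior probability of $L=a$ given $U=u$ and $T_2$ is $P_a\varphi_u/(q\bar P\varphi_u)$, evaluated at $T_2$. The divergence of a law $\pi$ on $\mathbb Z_q$ from the uniform law is at most its $\chi^2$-divergence, and hence at most $q\sum_a|\pi_a-1/q|$. Since $L$ is uniform and independent of $T_2$, we obtain
$$I(L;U|T_2)\le\sum_a\sum_u\|P_a\varphi_u-\bar P\varphi_u\|_1.$$

Split off the part $\varphi_u'=\varphi_u\mathbf 1_{\{\varphi_u\le\Lambda^2m_u\}}$, which satisfies $\|\varphi_u'\|_2\le\Lambda m_u$. Apply (8) to $\varphi_u'$ and the $L^1$ contraction to $\varphi_u-\varphi_u'$. With the event $G=\{\varphi_U(T_1)>\Lambda^2m_U\}$, this gives
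$$I(L;U|T_2)\le q\Big(\frac2\Lambda+2\,\mathbb P(G)\Big).\tag{10}$$

To bound $\mathbb P(G)$, put $\xi=\varphi_U(T_1)/\bar P\varphi_U(T_2)$. Then $\mathbb E[\log\xi]=J$ and $\mathbb E[1/\xi]\le1$. Since $\max\{\log\xi,0\}\le\log\xi+1/\xi$, Markov's inequality yields
$$\mathbb P(\xi>\Lambda)\le\frac{J+1}{\log\Lambda}.\tag{11}$$

Fix $u$. For $j\ge0$, let
$$\tau_j=2^j\Lambda^2m_u,\qquad A_j=\{\tau_j<\varphi_u\le2\tau_j\},\qquad B_j=\{\bar P\varphi_u>\tau_j/\Lambda\}.$$
Both $\varphi_u$ and $\bar P\varphi_u$ have integral $m_u$. Therefore
$$\sum_j\tau_j\mu(A_j)\le m_u,\qquad\mu(B_j)\le\frac1\Lambda,\qquad\sum_j\tau_j\mu(B_j)\le2\Lambda m_u,$$
where the last bound uses $\sum_{j:\tau_j<y}\tau_j\le2y$. By (8) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb P(U=u,\ G,\ \xi\le\Lambda)&\le\sum_j2\tau_j\,\mathbb P(T_1\in A_j,\ T_2\in B_j)\\
&\le\sum_j2\tau_j\Big(\mu(A_j)\mu(B_j)+\rho\sqrt{\mu(A_j)\mu(B_j)}\Big)\\
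&\le\Big(\frac2\Lambda+2\rho\sqrt{2\Lambda}\Big)m_u\le\frac{4m_u}\Lambda.\end{aligned}$$
Summing over $u$ and using (11) gives $\mathbb P(G)\le4/\Lambda+(J+1)/\log\Lambda$. Inserting this into (10) and using $\log\Lambda\le\Lambda$ proves (9).

Finally, let $N_t$ consist of $L^{t-1}$ and all $T_{2\tau}$ with $\tau\ne t$. Conditionally on $N_t$, the $t$-th triple keeps the law (6), and $F-T_{1t}-(T_{2t},L_t)$ is a Markov chain. The chain rule gives
$$I(L^n;F|T_2^n)=\sum_tI(L_t;F|T_{2t},N_t).$$
Given $(T_2^n,L^{t-1})$, the variables $T_{1t}$ and $T_1^{t-1}$ are independent. Also, $(T_1^{t-1},T_2^n)$ determines $L^{t-1}$. Hence
$$\sum_tI(T_{1t};F|T_{2t},N_t)\le\sum_tI(T_{1t};F|T_2^n,T_1^{t-1})\le H(F)\le nR.$$
Apply (9) with $U=F$, conditionally on $N_t$. Its right side is affine in $J$, so averaging over $N_t$ and summing over $t$ proves the lemma. ∎

## References

[1] G. Pichler and G. Koliander, "Information bottleneck on general alphabets," arXiv:1801.01050, 2018.

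[2] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[3] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[4] S. Yang, T. Honold, and Z. Zhang, "Beyond countable alphabets: An extension of the information-spectrum approach," arXiv:1602.00376, 2016.

[5] F. Shirani and S. S. Pradhan, "Lattices from linear codes: Source and channel networks," arXiv:2202.11238, 2022.

[6] S. Jalali and M. Effros, "Separation of source-network coding and channel coding in wireline networks," arXiv:1110.3559, 2011.

[7] M. Anand and P. R. Kumar, "A digital interface for Gaussian relay and interference networks: Lifting codes from the discrete superposition model," arXiv:1005.0167, 2010.

[8] N. Saldi, S. Yüksel, and T. Linder, "Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control," arXiv:1511.04657, 2015.

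[9] S. Riis, "Network communication with operators in Dedekind finite and stably finite rings," arXiv:1507.01249, 2015.

[10] E. Szemerédi and W. T. Trotter, "Extremal problems in discrete geometry," *Combinatorica*, vol. 3, pp. 381–392, 1983.

[11] C. E. Shannon, "Two-way communication channels," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961, pp. 611–644.

[12] M. Aleksic, P. Razaghi, and W. Yu, "Capacity of a class of modulo-sum relay channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, pp. 921–930, 2009.

[13] L. Hambardzumyan, H. Hatami, and P. Hatami, "A counter-example to the probabilistic universal graph conjecture via randomized communication complexity," arXiv:2111.10436, 2021.

[14] O. E. Raz, M. Sharir, and J. Solymosi, "Polynomials vanishing on grids: The Elekes–Rónyai problem revisited," *Amer. J. Math.*, vol. 138, no. 4, pp. 1029–1065, 2016.

[15] H. Kesten, "Symmetric random walks on groups," *Trans. Amer. Math. Soc.*, vol. 92, pp. 336–354, 1959.
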